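# The Price of Not Knowing the Queue: Minimax Regret for Learning an Age-Optimal Poisson Update Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends Poisson status updates through an unknown channel and tunes their rate online to minimize the mean Age of Information (AoI). Inoue, Mandjes and Ravner showed how to do this when queueing theory supplies a formula for the AoI gradient. We determine what can be achieved with no queueing model. The channel may be any causal mechanism, and the objective need not be convex. We assume that, throughout the allowed range of rates, the channel forgets its past in $L^4$ at a known, summable and mildly regular speed. We also assume that the mean AoI grows quadratically, with a known constant, away from an interior minimizer. Let $m(\delta)$ be the time needed to forget up to accuracy $\delta$. If the controller knows when packets were sent, the minimax regret in stationary mean AoI over a horizon $T$ has the exact order $\int_1^T m(t^{-1/2})\,\mathrm dt/t$. This is $\log^2T$ for geometric forgetting, and $T^{1/(2\beta)}$ for polynomial forgetting with exponent $\beta>1$. If the controller sees only the timestamps of delivered packets, the order is unchanged for lossless order-preserving channels, but is $\sqrt T$ in general. The $\sqrt T$ lower bound already holds for a preemptive M/D/1 server with two unknown loss probabilities, whose mean AoI is known in closed form.

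## I. Introduction

The Age of Information measures how old the freshest update held by a remote monitor is [2]. Sending more often shortens the gaps between updates but congests the channel, so there is usually a best intermediate rate. This rate can be computed for several single-server queues with known statistics [3], [4]. A real source rarely knows these statistics, or even what lies between it and the monitor. Deployed protocols therefore adjust the rate heuristically [5].

Inoue, Mandjes and Ravner [1] gave a rigorous method for the case in which the form of the queue is known. They express the AoI gradient through finitely many estimable quantities and prove that the resulting stochastic approximation converges almost surely. In their experiments it is much more accurate than the model-free Kiefer–Wolfowitz scheme [6]. A comparison with one algorithm, however, leaves open what the model is worth. How well can the *best* model-free controller do, and what property of the channel decides this?

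Existing regret bounds suggest a large gap. Logarithmic or polylogarithmic regret has been obtained from explicit structure, for generate-at-will sampling with i.i.d. delays [7] and for pricing in a GI/GI/1 queue [8]. Finite differences give $O(\sqrt T\log T)$ in an M/GI/1 pricing problem [9], and order $\sqrt T$ is unavoidable when only noisy values of a smooth, strongly convex objective are observed [10].

We show that for a Poisson source the answer depends on two things: how long the channel remembers, and whether the controller can count the packets that were sent. Our results concern channels that forget at a known summable speed, with $m(\delta)$ the time needed to reach accuracy $\delta$, and whose mean AoI grows quadratically away from an interior minimizer. Section II gives the precise conditions. The contributions are as follows.

- When sending times are known, the minimax regret is of order $\Psi(T)=\int_1^T m(t^{-1/2})\,\mathrm dt/t$, which is always $o(\sqrt T)$. The proposed policy finds the global optimum without convexity. No other choice of rates, however costly, locates the optimum at a faster order (Theorem 1).
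- When only delivered packets are observed, the order remains $\Psi(T)$ for lossless order-preserving channels. With losses it becomes $\sqrt T$, even if the queueing model is known up to two parameters (Theorem 2). In that model, a record of sending times is worth more than the AoI formula.
- Stable feedforward networks of work-conserving servers, with Poisson cross traffic and light-tailed service times, forget geometrically. If such a network has a unique, nondegenerate interior optimum, it can be learned with regret $O(\log^2T)$ (Proposition 5).

Several ingredients come from earlier work. Our gradient estimate is a likelihood-ratio estimate [11]. Limiting its window to trade bias against variance is familiar from policy-gradient methods [12], [13]. Hu and Wager obtain error $\sqrt{(\log T)/T}$ for switchback experiments under geometric mixing [14], and polynomial minimax rates for off-policy evaluation with a hidden state [15]. Memory-dependent minimax rates also occur in linear system identification [16]. Our memory condition is a controlled version of $L^p$-$m$-approximability [17]. The first lower bound uses one prior for all time scales, as in [18], and the second uses the uninformative-action argument of [19]. The new elements are the characterization by $\Psi$, the channels that show it to be sharp, and the effect of unobserved losses.

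Section II sets up the problem. Section III presents the policy, states the main results and proves the upper bounds. Section IV applies them to queueing systems, Section V proves the lower bounds, and Section VI concludes.

## II. Model, problem statement, leading examples

### A. Information Update System

Fix $\mathcal L=[\lambda_{\min},\lambda_{\max}]$ with $0<\lambda_{\min}<\lambda_{\max}<\infty$. Let $\Pi$ be a Poisson random measure of unit intensity on $(0,\infty)\times(0,\lambda_{\max}]$. Given a rate process $\lambda_t\in\mathcal L$, a packet is generated at time $t$ if $\Pi$ has a point $(t,y)$ with $y\le\lambda_t$. We write $\alpha_n$ for the generation times and $G_n=\alpha_n-\alpha_{n-1}$, with $\alpha_0=0$.

A *monitor-side policy* chooses $\lambda_t$ predictably from the generation and reception times of the packets received before $t$, and from independent randomization. A *logging policy* may also use the generation times of all packets sent before $t$.

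Slot $i$ is the interval $(i-1,i]$. The randomness of the channel is an i.i.d. sequence $U_1,U_2,\dots$ with an arbitrary law, independent of $\Pi$. For instance, $U_i$ may list the background arrivals in slot $i$ and the service times of the first, second, ... update generated in it. Let $Z_i$ consist of $U_i$ and the generation times in slot $i$, measured from $i-1$.

A *channel* is a measurable rule that starts at time $0$ and determines which packets are received and when. Receptions up to time $t$ may depend only on generation times up to $t$ and on $U_1,\dots,U_{\lceil t\rceil}$. The age $A_t$ is $t$ minus the largest generation time received by $t$, with $A_t=t$ if nothing has been received. The cost of slot $i$ is

$$Y_i=\int_{i-1}^iA_t\,\mathrm dt=f_i(Z_1,\dots,Z_i),\qquad 0\le f_i\le i .$$

Restarting the channel $w$ slots before time $i$, with the same inputs, gives

$$Y_i^{(w)}=f_w(Z_{i-w+1},\dots,Z_i),\qquad Y_i^{(0)}=0 .$$

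**Definition 1.** A *profile* is a nonincreasing summable sequence $\varepsilon(0),\varepsilon(1),\dots>0$ such that, for some constant $b$,

$$v\,\varepsilon(v)\le b\,w\,\varepsilon(w)\qquad(v\ge w\ge1).\tag{1}$$

A channel has *memory* $\varepsilon$ if, under every logging policy,

$$\|Y_i-Y_i^{(w)}\|_4\le\varepsilon(w)\qquad(0\le w\le i).\tag{2}$$

We set

$$m(\delta)=\min\{w\ge1:\varepsilon(w)\le\delta\},\qquad \Psi(T)=\int_1^T\frac{m(t^{-1/2})}{t}\,\mathrm dt .$$

Summability and monotonicity give $w\varepsilon(w)\to0$. Hence $m(\delta)=o(1/\delta)$ and $\Psi(T)=o(\sqrt T)$. Typical cases are:

| $\varepsilon(w)$ | Order of $\Psi(T)$ |
|---|---|
| $Ke^{-aw}$ | $\log^2T$ |
| $Ke^{-aw^\gamma}$, $0<\gamma<1$ | $(\log T)^{1+1/\gamma}$ |
| $K(1+w)^{-\beta}$, $\beta>1$ | $T^{1/(2\beta)}$ |

### B. Problem Statement

Let $\mathbb E_\lambda$ denote expectation at the constant rate $\lambda$, and put $\Delta_w(\lambda)=\mathbb E_\lambda[Y_w]$, with $\Delta_0=0$. By (2), $|\Delta_v-\Delta_w|\le\varepsilon(w)$ for $v\ge w$. Thus the stationary mean AoI $\Delta=\lim_w\Delta_w$ exists, and $|\Delta-\Delta_w|\le\varepsilon(w)$.

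For $\mu>0$, let $\mathcal C(\varepsilon,\mu)$ be the class of channels with memory $\varepsilon$ for which some $\lambda_*\in[\lambda_{\min}+\mu,\lambda_{\max}-\mu]$ satisfies

$$\Delta(\lambda)-\Delta(\lambda_*)\ge\mu(\lambda-\lambda_*)^2\qquad(\lambda\in\mathcal L).\tag{3}$$

Condition (3) allows other local minima. The controller knows $\mathcal L$, $\varepsilon$ and $\mu$, and nothing else. Its *regret* is the accumulated objective gap

$$R(T)=\mathbb E\int_0^T\bigl(\Delta(\lambda_t)-\Delta(\lambda_*)\bigr)\,\mathrm dt .$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal L$, $\varepsilon$ and $\mu$.

### C. Examples

*Example A: feedforward network.* There are $J$ work-conserving single servers with unlimited buffers. Each uses a time-invariant discipline that depends only on the history of its current busy period, such as FCFS, LCFS, processor sharing or priorities. The updates share the network with finitely many independent Poisson streams.

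Within each stream, packets carry i.i.d. marks that specify an increasing sequence of nodes and the service times there. The mark of an update also specifies whether it reaches the monitor at the end of its route, which happens with positive probability. Service times have an exponential moment, and every node has load below one at rate $\lambda_{\max}$. The case $J=1$ contains Examples 1 and 2 of [1] with light-tailed service. ⋄

*Example B: lossy preemptive server.* Each update independently reaches a server with probability $p>0$, and on arrival discards the packet in service. Service times are i.i.d. with an arbitrary law. A completed packet independently reaches the monitor with probability $q>0$. The case $p=q=1$ is Example 3 of [1]. ⋄

## III. Proposed Method and its Regret

Even at a fixed rate, the number of packets in a window fluctuates. The policy estimates the gradient from the covariance between this number and the age. A few short probes at other rates identify the neighborhood of the global optimum.

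The policy uses constants $r,\Lambda,\ell,n_0$, a ratio $\tau>1$ and a finite grid $\mathcal G\subset\mathcal L$. All are fixed below in terms of $\mathcal L,\varepsilon,\mu$. Epoch $k=0,1,\dots$ has $2n_k$ slots, where $n_k=\lceil n_0\tau^k\rceil$, and an *operating rate* $\lambda^{\langle k\rangle}$. The initial rate is arbitrary. Write $n=n_k$, $W=W_k=m(n^{-1/2})$ and $M=\lfloor n/(4W)\rfloor$.

1. **Gradient.** Use the operating rate for $n$ slots, and take $2M$ consecutive frames of $2W$ slots from this period. Let $N_j$ be the number of packets generated in frame $j$, and $X_j$ the average age over the second half of that frame. Set
$$\hat g_k=\frac1{2M\lambda^{\langle k\rangle}}\sum_{j=1}^M(X_{2j}-X_{2j-1})(N_{2j}-N_{2j-1}).$$

2. **Probes.** In the other $n$ slots, run $2\lceil4\log n\rceil+1$ cells for each $x\in\mathcal G$. A cell consists of $\lceil\sqrt n\rceil$ slots at the operating rate, followed by a probe of $\ell$ slots at rate $x$. Record the average age over each probe, and let $x_k$ be a grid point whose records have the smallest median. Use the operating rate in all remaining slots.

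3. **Update.** Let $\lambda^{\langle k+1\rangle}$ be the projection of $\lambda^{\langle k\rangle}-\hat g_k/\Lambda$ onto $\mathcal L\cap[x_k-r,x_k+r]$.

We take $n_0$ large enough that $M\ge1$ and the cells fit in every epoch.

**Assumption 1.** We have $\varepsilon(w)\ge K_0e^{-a_0w}$ for all $w$, and $\mu\le\mu_0$. The constants $K_0\ge1$ and $a_0,\mu_0>0$ depend only on $\mathcal L$ and are fixed in Section V.

This assumption makes the class large enough to contain the elementary queues used in the lower bounds. It excludes no channel, since replacing $\varepsilon(w)$ by $\max\{\varepsilon(w),K_0e^{-a_0w}\}$ and decreasing $\mu$ only enlarges the class. It implies $m(\delta)\ge a_0^{-1}\log(1/\delta)$, and hence $\Psi(T)\ge c\log^2T$.

**Theorem 1.** *Under Assumption 1, the minimax regret of logging policies over $\mathcal C(\varepsilon,\mu)$ is of order $\Psi(T)$. More precisely, the following hold for $T\ge2$ and $t\ge1$.*

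*(i) On every channel in the class, the policy above satisfies*

$$R(T)\le C\Psi(T),\qquad \mathbb E\int_0^TA_s\,\mathrm ds-T\Delta(\lambda_*)\le C\Psi(T).$$

*Its operating rate converges almost surely to $\lambda_*$, with mean squared error at most $Cm(t^{-1/2})/t$ at time $t$.*

*(ii) For every logging policy, and every estimator $\hat\lambda_t$ based on its observations up to time $t$,*

$$\sup R(T)\ge c\Psi(T),\qquad \sup\mathbb E(\hat\lambda_t-\lambda_*)^2\ge c\,\frac{m(t^{-1/2})}t .$$

*The suprema may be restricted to the lossless order-preserving channels in the class. For each policy, some single such channel satisfies $\limsup_{T\to\infty}R(T)/\Psi(T)\ge c$.*

**Theorem 2.** *Under Assumption 1, the minimax regret of monitor-side policies is*

*(i) of order $\Psi(T)$ over the lossless order-preserving channels in $\mathcal C(\varepsilon,\mu)$;*

*(ii) of order $\sqrt T$ over all of $\mathcal C(\varepsilon,\mu)$.*

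*The lower bound in (ii) holds on a family of channels from Example B with a known deterministic service time. On that family, a logging policy has regret $O(\log^2T)$.*

The upper bounds rest on two lemmas, proved in Appendix A. The first shows that summable memory forces the objective to be smooth. Let $N(w)$ be the number of packets generated in $(0,w]$.

**Lemma 3.** *For every channel in $\mathcal C(\varepsilon,\mu)$, the function $\Delta$ is twice continuously differentiable, and for $w\ge1$,*

$$\lambda\Delta_w'(\lambda)=\operatorname{Cov}_\lambda(Y_w,N(w)),\qquad|\Delta'-\Delta_w'|\le C\sqrt w\,\varepsilon(w).$$

*There are $\Lambda\ge2\mu$ and $r>0$, depending only on $\mathcal L,\varepsilon,\mu$, such that $|\Delta''|\le\Lambda$ on $\mathcal L$ and $\Delta''\ge\mu$ on $[\lambda_*-2r,\lambda_*+2r]\subset\mathcal L$.*

**Lemma 4.** *Consider a channel with memory $\varepsilon$.*

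*(a) At a constant rate $\lambda$, for any interval $I$ of slots and any integers $0\le w_i\le i$,*

$$\Bigl\|\sum_{i\in I}\bigl(Y_i^{(w_i)}-\Delta_{w_i}(\lambda)\bigr)\Bigr\|_4\le C\sqrt{|I|}.$$

*(b) Let $s$ and $n$ be fixed integers. Suppose a policy uses one rate $\lambda$, chosen by time $s$, throughout $(s,s+n]$. Then $S=\sum_{j=1}^n(Y_{s+j}-\Delta(\lambda))$ satisfies $|\mathbb ES|\le C$ and $\|S\|_4\le C\sqrt n$.*

The window $W$ balances a variance of order $W/n$ against a squared bias of order $W\varepsilon(W)^2$. The probes are placed far apart so that they are nearly independent even when the memory is polynomial.

*Proof of Theorem 1(i).* Take $r$ and $\Lambda$ from Lemma 3. All rates of epoch $k$ are fixed at its start. Given the history $\mathcal F_k$ of the whole system up to that time, the variables $Z_i$ of the epoch are therefore independent.

*Step 1: the gradient.* Let $\tilde X_j$ be the average of $Y_i^{(W)}$ over the second half of frame $j$. It depends only on that frame. Define $\tilde g_k$ as $\hat g_k$ with $\tilde X_j$ in place of $X_j$. We have $\|X_j-\tilde X_j\|_4\le\varepsilon(W)$ and $\|N_{2j}-N_{2j-1}\|_4\le C\sqrt W$. Hölder's inequality gives

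$$\|\hat g_k-\tilde g_k\|_2\le C\sqrt W\varepsilon(W).$$

Given $\mathcal F_k$, the $M$ summands of $\tilde g_k$ are i.i.d. Each $Y_i^{(W)}$ is independent of the packets outside its own window. By Lemma 3, each summand therefore has conditional mean

$$2\operatorname{Cov}(\tilde X_1,N_1\mid\mathcal F_k)=2\lambda^{\langle k\rangle}\Delta_W'(\lambda^{\langle k\rangle}).$$

By Lemma 4(a), the conditional $L^4$ norm of $\tilde X_{2j}-\tilde X_{2j-1}$ is at most $C/\sqrt W$. So each summand has conditional second moment at most $C$, and the conditional variance of $\tilde g_k$ is at most $C/M\le CW/n$. Adding the bias from Lemma 3 and using $\varepsilon(W)\le n^{-1/2}$, we obtain

$$\|\hat g_k-\Delta'(\lambda^{\langle k\rangle})\|_2\le C\sqrt{W_k/n_k}.\tag{4}$$

*Step 2: the probes.* Put $\nu=\mu r^2/4$, and choose $\mathcal G$ so that every point of $\mathcal L$ is within $\sqrt{2\nu/\Lambda}$ of it. Since $\Delta'(\lambda_*)=0$, some grid point has value at most $\Delta(\lambda_*)+\nu$. If every median is within $\nu$ of the corresponding $\Delta(x)$, then $\Delta(x_k)\le\Delta(\lambda_*)+3\nu$. In that case (3) gives $|x_k-\lambda_*|\le r$.

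Compare each record with the one obtained by restarting the channel at the beginning of its cell. By (1), (2) and Markov's inequality, the two differ by more than $\nu/2$ with probability at most $C\varepsilon(\lceil\sqrt n\rceil)^4\le Cn^{-2}$.

Given $\mathcal F_k$, the restarted records are independent. By Lemma 4(b), we can fix $\ell$ so that each differs from its $\Delta(x)$ by more than $\nu/2$ with conditional probability at most $1/4$. There are at least $8\log n$ records per grid point. By Hoeffding's inequality, half or more of them do so with probability at most $1/n$. A union bound over the grid and the $O(\log n)$ cells gives

$$\mathbb P(|x_k-\lambda_*|>r)\le C/n_k.\tag{5}$$

*Step 3: the recursion.* Let $k\ge1$, and suppose that $x_{k-1}$ and $x_k$ are both within $r$ of $\lambda_*$. Then $|\lambda^{\langle k\rangle}-\lambda_*|\le2r$, and the projection interval contains $\lambda_*$. By Lemma 3,

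$$|\lambda^{\langle k+1\rangle}-\lambda_*|\le(1-\mu/\Lambda)|\lambda^{\langle k\rangle}-\lambda_*|+|\hat g_k-\Delta'(\lambda^{\langle k\rangle})|/\Lambda .$$

Write $u_k=\|\lambda^{\langle k\rangle}-\lambda_*\|_2$. Since $\mathcal L$ is bounded, (4) and (5) imply

$$u_{k+1}\le(1-\mu/\Lambda)u_k+C\sqrt{W_k/n_k}.$$

Choose $\tau>1$ with $(1-\mu/\Lambda)\sqrt\tau<1$. The sequence $W_k$ is nondecreasing, and $n_k/n_j\le2\tau^{k-j}$ for $j\le k$. Iterating the recursion gives

$$u_{k+1}^2\le CW_k/n_k.\tag{6}$$

The right side is summable, so $\lambda^{\langle k\rangle}\to\lambda_*$ almost surely. For $t$ in epoch $k\ge1$ we have $n_{k-1}\le t\le Cn_{k-1}$, whence $u_k^2\le Cm(t^{-1/2})/t$. In epoch $0$ this bound is trivial.

*Step 4: the regret.* Since $\Delta(\lambda)-\Delta(\lambda_*)\le\Lambda(\lambda-\lambda_*)^2/2$, the time spent at the operating rate contributes at most $C\Psi(T)$. The probes occupy at most $C\log^2T\le C\Psi(T)$ slots. Hence $R(T)\le C\Psi(T)$.

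Finally, $(0,\lceil T\rceil]$ splits at deterministic times into at most $C\log^2T$ stretches of constant rate. Lemma 4(b) on each stretch gives the bound on the realized age. ∎

*Proof of the upper bounds in Theorem 2.* (i) The monitor observes the age process. On a lossless order-preserving channel it also knows every $N_j$ by the end of the epoch, unless the age is then at least $n_k$. Since $A_i\le Y_i+1/2$, this has probability at most $Cn_k^{-4}$. In that case set $\hat g_k=0$. Adding this event to the exceptional events in Step 3 leaves (6) unchanged.

(ii) Replace the gradient phase by two stretches of $\lfloor n/2\rfloor$ slots. Use the operating rate in one, and a rate in $\mathcal L$ at distance $n^{-1/4}$ from it in the other. Let $\hat g_k$ be the difference quotient of the two average ages. By Lemmas 3 and 4(b), its $L^2$ error is at most $Cn^{-1/4}$. Thus (4) and (6) hold with $W_k$ replaced by $\sqrt{n_k}$. Epoch $k$ costs at most $Cn_k(u_k^2+n_k^{-1/2})+C\log n_k\le C\sqrt{n_k}$, and summing gives $C\sqrt T$. ∎

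**Remark 1.** Parts (iv) and (v) of Assumption 1 in [1] provide an estimator that satisfies (4) with $W_k$ replaced by $1$. If $\Delta$ is also strongly convex on $\mathcal L$, the probes can be dropped, and Step 3 with projection onto $\mathcal L$ gives regret $O(\log T)$. Such a model removes the factor $m(t^{-1/2})$ from the mean squared error. By Theorem 1(ii), this factor cannot be removed on the basis of $\varepsilon$ and $\mu$ alone.

## IV. Application of the Framework to Examples A and B

The proof of the next result is given in Appendix B.

**Proposition 5.** *Every channel of Example A or B has memory $Ke^{-aw}$ for some $K,a>0$. If its mean AoI has a unique minimizer $\lambda_*$, which is interior to $\mathcal L$ and satisfies $\Delta''(\lambda_*)>0$, then it belongs to a class $\mathcal C(\varepsilon,\mu)$ on which the policy of Section III has regret $O(\log^2T)$.*

For Examples 1 and 2 of [1], the convexity proofs given there show that $\Delta''>0$, so any interior minimizer qualifies. The policy needs neither the service-time distribution nor the background rate. It also does not need to know how many nodes there are.

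The global search matters already in Example B. For $p=q=1$ and service time $H$, the mean AoI is $1/(\lambda\,\mathbb E e^{-\lambda H})$ [3]. Take $H=1$ with probability $0.9$ and $H=0.01$ otherwise. The derivative of $\lambda\,\mathbb Ee^{-\lambda H}$ has signs $+,-,+,-$ at $\lambda=1,2,10,200$. The mean AoI has a local minimum of about $2.2$ and a global minimum of about $0.27$. On an interval containing both, the assumption of a unique stationary point in [1] fails, while (3) holds.

## V. Lower Bounds

We use two standard inequalities [20, Lemmas 2.3 and 2.6]. For probability measures $P$ and $Q$,

$$\int\min(\mathrm dP,\mathrm dQ)\ge\tfrac12\Bigl(\int\sqrt{\mathrm dP\,\mathrm dQ}\Bigr)^2,\qquad\int\min(\mathrm dP,\mathrm dQ)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{7}$$

The integral $\int\sqrt{\mathrm dP\,\mathrm dQ}$ is called the affinity. If the optimal rates under $P$ and $Q$ are at least $2s$ apart, then any estimator's two probabilities of erring by at least $s$ sum to at least $\int\min(\mathrm dP,\mathrm dQ)$.

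The constants in Assumption 1 are chosen to meet the requirements of both subsections below.

### A. Proof of Theorem 1(ii)

We append a small load-dependent delay to an M/D/1 queue. A component of this delay with amplitude $\delta$ cannot be detected reliably before a time of order $\delta^{-2}$. It may depend on about $m(\delta)$ past packets, and can therefore move the optimum by about $\delta\sqrt{m(\delta)}$. We include one component for every dyadic $\delta$.

*Step 1: the channels.* The FCFS M/D/1 queue with service time $h$ has mean AoI $hF(\lambda h)$ [3], where

$$F(\rho)=\frac\rho{2(1-\rho)}+1+\frac{(1-\rho)e^\rho}\rho=\frac1\rho+1+\sum_{k\ge1}\Bigl(\frac12-\frac k{(k+1)!}\Bigr)\rho^k .$$

The coefficients are nonnegative, so $F''\ge2\rho^{-3}$. Since $F$ diverges at both ends of $(0,1)$, it has a unique minimizer $\rho_*$. Fix $h$ slightly larger than $\rho_*/\lambda_{\max}$, so that $\lambda_{\max}h<1$ and $\rho_*/h$ is interior to $\mathcal L$.

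Put $d=\lambda_{\min}/4$ and $V_j=\max\{1,\lfloor d\,m(2^{-j})\rfloor\}$ for $j\ge1$. Let $\sigma=(\sigma_j)_{j\ge1}$ have entries in $\{\pm1,\pm\mathrm i\}$, where $\mathrm i=\sqrt{-1}$. Let $\eta\in(0,1/2]$ be a small constant. In channel $\sigma$, packet $n$ is received a time

$$J_n=\tfrac h8(2+\xi_n+v_n)$$

after it leaves the server. The $\xi_n$ are i.i.d. marks with density $\cos^2(\pi z/2)$ on $[-1,1]$, and

$$v_n=\eta\sum_{j:\,V_j\le n-2}2^{-j}\operatorname{Re}\Bigl[\sigma_j\exp\Bigl(\mathrm i\,\frac{G_{n-1}+\dots+G_{n-V_j}}{\sqrt{V_j}}\Bigr)\Bigr].$$

We have $0\le J_n\le h/2$, while departures from the server are at least $h$ apart. The channel is therefore lossless and order-preserving.

*Step 2: memory.* Compare the original system with the one restarted at time $i-w$, under any logging policy. The extra delays are bounded, so by Appendix B both ages have exponential tails, with constants depending only on $\mathcal L$. For large $K_0$ this gives (2) for $w$ below any threshold that depends only on $\mathcal L$. We may thus assume $w\ge\max\{1/d,\,4+4h\}$.

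Let $E$ be the event that, in the original system,

- the server is empty at some time in $(i-w,i-w/2]$;
- at least $dw+1$ packets are generated in that interval;
- some packet generated after $i-w/2$ leaves the server by time $i-1-h$.

By (12) and (14) in Appendix B and the Poisson lower tail, $\mathbb P(E^c)\le Ke^{-aw}$, with $K,a$ depending only on $\mathcal L$. By Hölder's inequality, for suitable $K_0$ and $a_0$,

$$\|(Y_i-Y_i^{(w)})\mathbf 1_{E^c}\|_4\le\tfrac12K_0e^{-a_0w}\le\tfrac12\varepsilon(w).$$

The restarted server has the smaller workload, so on $E$ the two servers are empty simultaneously. Packets generated after $i-w/2$ then leave both servers at the same times, and carry the same marks. Their sums $v_n$ agree in every term with $V_j\le dw$.

If $V_j>dw$, then $m(2^{-j})>w$, so $2^{-j}<\varepsilon(w)$. These values of $2^{-j}$ sum to at most $2\varepsilon(w)$. Hence the reception times of each such packet in the two systems differ by at most $h\eta\varepsilon(w)/2$.

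Let $n'$ be the last packet received by time $i-1$ in both systems. On $E$ it was generated after $i-w/2$. In either system, for $t$ in slot $i$,

$$A_t=t-\alpha_{n'}-\sum_{n>n'}G_n\mathbf 1\{\text{packet }n\text{ is received by }t\}.$$

Consequently, on $E$,

$$|Y_i-Y_i^{(w)}|\le\tfrac12h\eta\,\varepsilon(w)\,(i-\alpha_{n'}).$$

The last factor is one plus the larger of the two ages at time $i-1$, so its $L^4$ norm is bounded. For small $\eta$ the contribution of $E$ is at most $\varepsilon(w)/2$, which proves (2).

*Step 3: the objective.* Delaying packet $n$ by $J_n$ adds $G_nJ_n$ to the area under the age curve. At a constant rate, $J_n$ is independent of $G_n$. By the ergodic theorem, the mean AoI therefore increases by $\lim_n\lambda\,\mathbb E_\lambda[G_nJ_n]=\lim_n\mathbb E_\lambda[J_n]$. This gives

$$\Delta^\sigma(\lambda)=hF(\lambda h)+\frac h4+\frac{h\eta}8\sum_{j\ge1}2^{-j}\operatorname{Re}\bigl[\sigma_j\chi_{V_j}(\lambda)\bigr],\qquad\chi_V(\lambda)=\Bigl(1-\frac{\mathrm i}{\lambda\sqrt V}\Bigr)^{-V}.$$

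Direct calculation yields

$$e^{-1/(2\lambda^2)}\le|\chi_V(\lambda)|\le1,\qquad\frac{\chi_V'(\lambda)}{\chi_V(\lambda)}=\frac{-\mathrm i\sqrt V}{\lambda(\lambda-\mathrm i/\sqrt V)} .$$

Thus $c\sqrt V\le|\chi_V'|\le C\sqrt V$ and $|\chi_V''|\le CV$ on $\mathcal L$. Moreover,

$$\sum_j2^{-j}m(2^{-j})=\sum_j2^{-j}\bigl(1+\#\{w\ge1:\varepsilon(w)>2^{-j}\}\bigr)\le1+2\sum_w\varepsilon(w).$$

The last term of $\Delta^\sigma$ therefore has $C^2$ norm at most $C\eta$. For small $\eta$, the second derivative of $\Delta^\sigma$ lies between two positive constants, and its minimizer $\lambda_*^\sigma$ stays a fixed distance from the boundary. These constants and this distance depend only on $\mathcal L$. So every channel $\sigma$ belongs to $\mathcal C(\varepsilon,\mu)$ if $\mu_0$ is small. The same bounds hold when one $\sigma_j$ is replaced by zero.

*Step 4: separation.* Fix $j$ and all coordinates other than $\sigma_j$. Let $\lambda^\circ$ be the minimizer obtained by setting $\sigma_j=0$. Then

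$$(\Delta^\sigma)'(\lambda^\circ)=\tfrac{h\eta}8\,2^{-j}\operatorname{Re}\bigl[\sigma_j\chi_{V_j}'(\lambda^\circ)\bigr].$$

For at least one $z\in\{1,\mathrm i\}$, the choices $\sigma_j=\pm z$ give derivatives of opposite signs and of size at least $c2^{-j}\sqrt{V_j}$. Since second derivatives are bounded, the two minimizers are at least $c2^{-j}\sqrt{V_j}$ apart.

For $4^{j-1}\le t\le4^j$ we have $V_j\ge c\,m(t^{-1/2})$. The separation is then at least $2s(t)$, where

$$s(t)^2=c_1\,m(t^{-1/2})/t$$

for a constant $c_1>0$.

*Step 5: indistinguishability.* Consider these two channels. Condition on $\Pi$ and on the randomization of the policy, and let $\bar N$ be the number of points of $\Pi$ up to time $t$. In both channels, the observations up to $t$ are the same function of $J_1,\dots,J_{\bar N}$. The generation times up to $\alpha_n$ are the same function of $J_1,\dots,J_{n-1}$.

Given $J_1,\dots,J_{n-1}$, the two values of $v_n$ thus differ by at most $\delta=2\eta2^{-j}$. The square root of the density of $\xi_n$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The two conditional laws of $J_n$ consequently have affinity at least $1-\pi^2\delta^2/8$.

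Integrating out $J_{\bar N},\dots,J_1$ in turn and then averaging, we find that the two laws of the observations have affinity at least

$$\mathbb E\,(1-\pi^2\delta^2/8)^{\bar N}\ge1-\lambda_{\max}t\,\pi^2\delta^2/8\ge\tfrac12 ,$$

provided that $t\le4^j$ and $\eta$ is small.

*Step 6: conclusion.* Draw the $\sigma_j$ independently and uniformly from their four values. By (7), the two error probabilities in Steps 4 and 5 sum to at least $1/8$. Averaging over the prior, for every $t\ge1$,

$$\mathbb P\bigl(|\hat\lambda_t-\lambda_*^\sigma|\ge s(t)\bigr)\ge1/32 .\tag{8}$$

This proves the estimation bound. Now take $\hat\lambda_t=\lambda_t$ and define

$$\phi_T(\sigma)=\frac1{c_1\Psi(T)}\int_1^Ts(t)^2\,\mathbb P_\sigma\bigl(|\lambda_t-\lambda_*^\sigma|\ge s(t)\bigr)\,\mathrm dt\in[0,1].$$

By (3), channel $\sigma$ has regret at least $\mu c_1\Psi(T)\phi_T(\sigma)$. By (8), the prior mean of $\phi_T$ is at least $1/32$, which proves the regret bound. The reverse Fatou lemma along integer $T$ gives one $\sigma$ with $\limsup_T\phi_T(\sigma)\ge1/32$. ∎

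Every monitor-side policy is a logging policy, so this also proves the lower bound in Theorem 2(i).

### B. Proof of the lower bound in Theorem 2(ii)

Losses before a preemptive server change its optimal rate, and losses after it do not. We trade one kind against the other so that, at one particular rate, the monitor sees no difference.

*Step 1: the channels.* Let $\bar\lambda$ be the midpoint of $\mathcal L$. In Example B, take the deterministic service time $h=2/\bar\lambda$ and

$$p_\theta=\frac{1+\theta}2,\qquad q_\theta=\frac{e^\theta}{16h\lambda_{\max}(1+\theta)},\qquad0\le\theta\le\theta_0\le1 .$$

Suppose that the server is empty at time $s$, and that the rate follows a deterministic path afterwards. Let $S(t)$ be the probability of no reception in $(s,t]$. For $t>s+h$, put

$$\varrho_\theta(t)=q_\theta p_\theta\lambda_{t-h}\exp\Bigl(-p_\theta\int_{t-h}^t\lambda_u\,\mathrm du\Bigr)\le\frac1{8h}.$$

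The first reception occurs at $t$ exactly when nothing is received in $(s,t-h]$, a packet enters service at $t-h$, and that packet is neither preempted nor lost. By independence of Poisson increments,

$$S=1\ \text{ on }[s,s+h],\qquad S'(t)=-\varrho_\theta(t)S(t-h)\ \text{ for a.e. }t>s+h.\tag{9}$$

At a constant rate and with $s=0$, the stationary age exceeds $x$ with probability $S(x)$, because older packets do not affect newer ones. Integrating (9) gives

$$\Delta^\theta(\lambda)=\frac{e^{p_\theta\lambda h}}{q_\theta p_\theta\lambda}.$$

This function has second derivative at least $\lambda^{-3}$, and its minimizer is $\bar\lambda/(1+\theta)$. Choose $\theta_0$ so that these minimizers stay away from the boundary of $\mathcal L$. The bounds of Appendix B are uniform in $\theta$. So for suitable $K_0,a_0,\mu_0$, the family lies in the class with profile $K_0e^{-a_0w}$ and constant $\mu_0$. Theorem 1(i) gives a logging policy with regret $O(\log^2T)$ on it.

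*Step 2: the information in the timestamps.* Fix a monitor-side policy and condition on its randomization. Every received packet has delay $h$, so the observation is just the point process of receptions. At the latest reception time $s$, or at $s=0$, the server is empty. Until the next reception, the policy follows a path determined by past observations.

By (9), the conditional intensity $\zeta_\theta$ of receptions vanishes on $(s,s+h]$, and afterwards

$$\zeta_\theta(t)=\varrho_\theta(t)\frac{S(t-h)}{S(t)}=\varrho_\theta(t)\exp\int_{t-h}^t\zeta_\theta(u)\,\mathrm du .\tag{10}$$

As long as $S(t-h)/S(t)\le2$, we have $\zeta_\theta\le1/(4h)$, and this ratio is then at most $e^{1/4}<2$. By continuity, $\zeta_\theta\le1/(4h)$ at all times.

Evaluate $\zeta_\theta$ and $\zeta_0$ along the same observed path. Let $L=\log(\zeta_\theta/\zeta_0)$, with $L=0$ where both vanish. Our choice of $p_\theta$, $q_\theta$ and $h$ gives

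$$\frac{\varrho_\theta(t)}{\varrho_0(t)}=\exp\Bigl(-\frac\theta2\int_{t-h}^t(\lambda_u-\bar\lambda)\,\mathrm du\Bigr).$$

Since $|\zeta_\theta-\zeta_0|\le|L|/(4h)$, equation (10) implies, for $t>h$,

$$|L(t)|\le\frac\theta2\int_{t-h}^t|\lambda_u-\bar\lambda|\,\mathrm du+\frac1{4h}\int_{t-h}^t|L(u)|\,\mathrm du .$$

The function $L$ is bounded and vanishes on $(0,h]$. Young's convolution inequality in $L^2(0,T)$ gives $\|L\|\le\frac{\theta h}2\|\lambda-\bar\lambda\|+\frac14\|L\|$. Hence $\|L\|\le\theta h\|\lambda-\bar\lambda\|$.

Let $P_\theta$ be the law of the observations on $[0,T]$, and $R_\theta$ the regret in channel $\theta$. The likelihood formula for point processes [21] and (3) give

$$\mathrm{KL}(P_0\|P_\theta)=\mathbb E_{P_0}\int_0^T\zeta_0\,(e^L-1-L)\,\mathrm dt\le\frac1{8h}\mathbb E_{P_0}\int_0^TL^2\,\mathrm dt\le C\theta^2R_0(T).\tag{11}$$

*Step 3: conclusion.* Take $\theta=\theta_0T^{-1/4}$. If $R_0(T)\ge\sqrt T$, there is nothing to prove. Otherwise (11) is bounded by a constant. The two optimal rates are at least $\bar\lambda\theta/2$ apart. Applying (7) to the estimator $\lambda_t$ for each $t\le T$, and using (3), we obtain

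$$R_0(T)+R_\theta(T)\ge c\,\theta^2T\ge c\sqrt T.\qquad∎$$

## VI. Discussion and concluding remarks

On the classes studied here, a controller without a queueing model can locate the optimal rate with mean squared error of order $m(t^{-1/2})/t$, and no better. The factor $m(t^{-1/2})$ is the memory of the channel at the statistical accuracy available at time $t$. Under geometric forgetting it is only logarithmic, and the $\sqrt T$ regret of finite differences is avoidable. Unobserved losses restore that regret, and an explicit AoI formula need not prevent this.

The results have several limits.

- The policy uses $\varepsilon$ and $\mu$, and the memory bound must hold throughout $\mathcal L$. We have not treated unknown memory or an unknown stability boundary.
- The source must be Poisson, so the threshold rule of Example 4 in [1] is not covered.
- The lower bounds concern $R(T)$, the cost of learning the best constant rate. They do not bound the realized age of policies that react quickly to congestion.
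- Theorem 1(ii) is a statement about the whole class. Smaller families, such as the networks of Example A, may allow smaller regret.

## Appendix A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* At rate $\lambda$, the law of $(Z_1,\dots,Z_v)$ has density $\lambda^Ne^{-\lambda v}$ with respect to a fixed measure, where $N=N(v)$. For a bounded function $\Phi$ of these variables,

$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb E_\lambda\Phi=\mathbb E_\lambda\Bigl[\Phi\,\frac{N-\lambda v}\lambda\Bigr],\qquad\frac{\mathrm d^2}{\mathrm d\lambda^2}\mathbb E_\lambda\Phi=\mathbb E_\lambda\Bigl[\Phi\,\frac{(N-\lambda v)^2-N}{\lambda^2}\Bigr].$$

The first identity gives the covariance formula. The two weights have $L^2$ norms $\sqrt{v/\lambda}$ and $\sqrt2\,v/\lambda$. Taking $v=2w$ and $\Phi=Y_{2w}-Y_{2w}^{(w)}$ yields

$$|\Delta_{2w}'-\Delta_w'|\le C\sqrt w\,\varepsilon(w),\qquad|\Delta_{2w}''-\Delta_w''|\le Cw\,\varepsilon(w).$$

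Sum these bounds along $w,2w,4w,\dots$. By (1) and monotonicity,

$$\sum_{k\ge0}\sqrt{2^kw}\,\varepsilon(2^kw)\le C\sqrt w\,\varepsilon(w),\qquad\sum_{k\ge0}2^kw\,\varepsilon(2^kw)\le2\sum_{v>w/2}\varepsilon(v).$$

Thus $\Delta$ is $C^2$, the bound on $\Delta'-\Delta_w'$ holds, and $\Delta_w''\to\Delta''$ uniformly over $\mathcal L$ and over the class.

Since $0\le f_w\le w$, the second and third derivatives of $\Delta_w$ are bounded in terms of $w$ and $\mathcal L$ alone. The functions $\Delta''$ are therefore uniformly bounded and equicontinuous over the class. By (3), $\Delta''(\lambda_*)\ge2\mu$. This gives $\Lambda$ and $r\le\mu/2$ as claimed. ∎

*Proof of Lemma 4.* (a) Write $Y_i^{(w_i)}=\sum_{k\ge0}D_{i,k}$, where

$$D_{i,k}=Y_i^{(w_i\wedge2^k)}-Y_i^{(w_i\wedge\lfloor2^{k-1}\rfloor)} .$$

Then $\|D_{i,k}\|_4\le2\varepsilon(\lfloor2^{k-1}\rfloor)$, and $D_{i,k}$ depends only on the $2^k$ slots ending with slot $i$. These variables are therefore independent within each residue class of $i$ modulo $2^k$.

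A sum of $n$ independent centered variables with $L^4$ norms at most $x$ has $L^4$ norm at most $3^{1/4}x\sqrt n$. Adding the residue classes and using the Cauchy–Schwarz inequality gives

$$\Bigl\|\sum_{i\in I}(D_{i,k}-\mathbb ED_{i,k})\Bigr\|_4\le C\sqrt{2^k|I|}\,\varepsilon(\lfloor2^{k-1}\rfloor).$$

By (1), the sum over $k$ is at most $C\sqrt{|I|}$.

(b) Replace $Y_{s+j}$ by $Y_{s+j}^{(j)}$, and $\Delta$ by $\Delta_j$. This changes $S$ by at most $2\sum_j\varepsilon(j)$ in $L^4$. Given the history up to $s$, the new sum is centered and has the law of a sum covered by (a). ∎

## Appendix B. Proof of Proposition 5

Here $K,a>0$ depend on the channel and on $\mathcal L$, but not on the policy or on time. All tail bounds hold for both the original and the restarted system.

*Example A.* Bound the number of updates in slot $i$ by the number of points of $\Pi$ there. The work destined for node $k$ that enters the network in slot $i$ is then at most a variable $B_{i,k}$. These variables are i.i.d. in $i$, with mean below one and an exponential moment. We claim that

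$$\mathbb P\bigl(\text{node }k\text{ is busy throughout }(t-x,t]\bigr)\le Ke^{-ax},\tag{12}$$

$$\mathbb P\bigl(\text{a packet that entered by }t-x\text{ is at a node}\le k\text{ at time }t\bigr)\le Ke^{-ax}.\tag{13}$$

Assume (13) for $k-1$, which is trivial when $k=1$. On the event in (12), the current busy period began in a slot $l$ with $y=t-l\ge x-1$. At least $y$ units of work have thus reached node $k$ since time $l-1$.

Fix a small $\gamma>0$. By (13) at time $l-1$, all this work entered the network after time $l-1-\gamma y$, except with probability $Ke^{-a\gamma y}$. In that case a fixed sum of at most $(1+\gamma)y+4$ of the $B_{i,k}$ is at least $y$. By Chernoff's bound, this has probability exponentially small in $y$. Summing over $l$ proves (12).

A packet as in (13) either was at a node below $k$ at time $t-x/2$, or has kept node $k$ busy since then. This proves (13) for $k$ and completes the induction.

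Independently in each slot, with a fixed positive probability, $\Pi$ has a point below height $\lambda_{\min}$ and the first update mark specifies delivery. Combining this with (13) gives

$$\mathbb P(A_t>x)\le Ke^{-ax}.\tag{14}$$

Now compare the original system with the one restarted at $i-w$. Split $(i-w,i-w/2]$ into $J$ equal intervals. By (12), except with probability $Ke^{-aw}$, each node $k$ is idle at some time in the $k$th interval in each system.

Suppose that the arrivals to node $k$ agree in the two systems from the start of that interval. The system with the larger workload at that node keeps the larger workload, so its idle time is common to both. From then on the node behaves identically in the two systems. By induction on $k$, all receptions agree after $i-w/2$.

If also $A_{i-1}<w/2-1$, the two ages agree in slot $i$. Hence $\mathbb P(Y_i\ne Y_i^{(w)})\le Ke^{-aw}$. Together with (14), Hölder's inequality gives (2) with a geometric profile.

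*Example B.* Choose an integer $x_0$ such that a service time is at most $x_0$ with positive probability. In each block of $x_0+1$ slots, the following event has a fixed positive probability: $\Pi$ has exactly one point, this point lies in the first slot below height $\lambda_{\min}$, and the resulting packet has service time at most $x_0$ and is not lost. These events are independent over disjoint blocks, which gives (14).

The fate of a packet does not depend on earlier packets. Hence $Y_i=Y_i^{(w)}$ whenever $A_{i-1}<w-1$, and (2) follows as before.

In both examples, $\Delta$ is $C^2$ by the part of the proof of Lemma 3 that does not use (3). A unique interior minimizer with $\Delta''(\lambda_*)>0$ then satisfies (3) for some $\mu>0$, by compactness. After increasing $K$ and decreasing $a$ and $\mu$ to meet Assumption 1, Theorem 1(i) applies. ∎
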